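# Federated Policy Evaluation across Heterogeneous Environments Takes Logarithmically Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

When agents operate in different environments, federated Q-learning with a constant stepsize and multiple local updates needs $\Omega(H/\epsilon)$ synchronizations to reach accuracy $\epsilon$, where $H=1/(1-\gamma)$ is the effective horizon. This holds already for policy evaluation. We determine how much of this cost is inherent. Suppose there are $n$ states and each agent uploads $bn$ bits per round, with $b$ at least polylogarithmic. Under arbitrary heterogeneity, we give a protocol that evaluates a policy, or solves an optimal stopping problem, in the averaged environment in
$$O\Big(1+\frac{\log (nH/\epsilon)}{\log b}\Big)$$
rounds. It has minimax sample complexity and linear speedup in the number of agents. We also prove a lower bound that applies to every protocol. For long horizons, the two bounds agree up to a constant factor, and the optimal number of rounds is $\Theta(\log(H/\epsilon)/\log b)$. The protocol follows a path of saturated occupancy measures, spending one round per step. Its analysis rests on an entrywise, horizon-free perturbation bound for sparsified Markov chains.

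## 1 Introduction

Federated reinforcement learning lets $K$ agents share the cost of collecting samples, at the price of communicating with a server. The agents rarely face identical dynamics. A standard common target is therefore the global environment, whose transition kernel is the average of the local kernels (Jin et al., 2022). No agent can simulate this environment alone.

Wang, Yang and Su (2025) analyzed federated Q-learning in this setting, with averaging after every $E$ of $T$ iterations. They proved that for $E\ge2$ and a constant stepsize, the error can be as large as $\Omega(HE/T)$. Accuracy is thus governed by the number of rounds $T/E$. Their hard instance has a single action, so the slowdown is already present in policy evaluation. By contrast, with identical environments, one round of averaging gives linear speedup for policy evaluation (Liu and Olshevsky, 2023; Tian et al., 2024).

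That lower bound concerns one algorithm. Control variates improve the dependence on $\epsilon$, but their guarantees remain polynomial in $H$ (Mangold et al., 2024). Uploading the local models takes one round, but can require about $n^2$ bits per agent. This leaves a basic question: *how many rounds does heterogeneity force when a message is about as large as a value table?*

**Contributions.**

- We give a protocol for policy evaluation and optimal stopping that uses $O(1+\log(nH/\epsilon)/\log b)$ rounds and $\tilde O(1+nH^3/(K\epsilon^2))$ samples per agent (Theorem 1). It needs no bound on heterogeneity, no mixing assumption and no reversibility. At polylogarithmic $b$, each agent uploads $\tilde O(n)$ bits in total.
- We prove that $\Omega(\log(H/\epsilon)/\log b)$ rounds are necessary once the heterogeneity is at least $K/H$, even if the agents know their environments exactly (Theorem 2). This matches the protocol up to a constant factor when $n$ is polynomial in $H/\epsilon$ (Corollary 2).
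- For planning with general action sets, the protocol gives a round complexity that is linear in an occupancy mismatch coefficient and otherwise polylogarithmic (Corollary 1).

## 2 Related Work

**Federated reinforcement learning.** For identical environments, Woo et al. (2023) proved linear speedup for federated Q-learning. Salgia and Chi (2024) obtained minimax sample complexity in $\tilde O(H)$ rounds. They also showed that $\tilde\Omega(H)$ rounds are needed within a class of Q-learning algorithms; see Chen et al. (2026) for a recent account. Heterogeneous environments were studied by Jin et al. (2022), Wang et al. (2023), Mangold et al. (2024), and Wang, Yang and Su (2025).

| Work | Task | Heterogeneous | Rounds | Round lower bound covers |
|---|---|---|---|---|
| Tian et al. (2024) | Evaluation | No | $1$ | — |
| Salgia and Chi (2024) | Planning | No | $\tilde O(H)$ | A class of algorithms |
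| Mangold et al. (2024) | Evaluation, linear features | Yes | Polynomial in $H$ | — |
| Wang, Yang and Su (2025) | Planning | Yes | Polynomial in $H/\epsilon$ | One algorithm |
| This paper | Evaluation, stopping | Yes | $O(1+\log(nH/\epsilon)/\log b)$ | All protocols |

**Markov chain algorithms.** Cohen et al. (2016) reduced directed Laplacian systems to Eulerian ones by gradually lowering a diagonal shift; see also Ahmadinejad et al. (2019). Cohen et al. (2017) introduced sparsifiers for Eulerian graphs. Łącki et al. (2020) computed PageRank in parallel through a sequence of slowly changing chains. Chen et al. (2021) studied the simulation of whole random walks in few streaming passes.

**Round lower bounds.** Our lower bound follows the pointer-chasing method of Nisan and Wigderson (1993), with vectors as pointers. Guruswami and Onak (2016) proved a trade-off of similar shape for directed reachability.

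**Technical comparison with Cohen et al. (2016, 2017).** Our sketch uses their construction: decompose into expanders, sample, and repair the degrees. We apply it to each agent's share separately. The sketch is a good preconditioner once a suitable stationary-type scaling is known. Their reduction finds this scaling through logarithmically many accurate solves, so a direct distributed implementation would pay a product of logarithms in rounds.

Our new ingredients are a nonlinear path along which the scaling changes by a bounded factor in every coordinate, and an entrywise analysis showing that a single sketch suffices for each step (Lemmas 2–5). The final refinement is an operator-splitting iteration, as in Rakhsha et al. (2022).

## 3 Preliminary on Policy Evaluation and Optimal Stopping

**The Bellman equation.** The state space is $[n]$, the discount factor is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$. Given a stochastic matrix $\bar P$, rewards $R\in[0,1]^n$ and stopping payoffs $G\in[0,H]^n$, let $V^*$ be the unique solution of
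$$V^*=\max\{G,\ R+\gamma\bar PV^*\}.\tag{1}$$
This is the optimal stopping problem. The case $G=0$ is policy evaluation. Taking the states to be state–action pairs covers the evaluation of $Q^\pi$.

Equation (1) describes an MDP with two actions and rewards in $[0,1]$: stopping at $i$ pays $(1-\gamma)G_i$ and leads to an absorbing state with the same reward. The following result therefore applies.

**Fact 1** (Azar et al., 2013). *Consider an MDP with $m$ state–action pairs and rewards in $[0,1]$, and let $\epsilon,\delta\in(0,1)$. Given $N\ge CH^3\epsilon^{-2}\log(2m/\delta)$ independent samples per pair, the optimal Q-function of the empirical MDP is within $\epsilon$ of the true one in $\ell_\infty$ with probability at least $1-\delta$.*

This rate is minimax optimal up to logarithms, including for evaluation (Pananjady and Wainwright, 2021).

**Notation.** Products, ratios, functions and inequalities of vectors are entrywise. The letter $C$ denotes a numerical constant that may change from line to line.

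## 4 Federated Evaluation with Sketches

**System.** Agent $k$ has a generative model for a stochastic matrix $P^k$. The target is (1) with $\bar P=\frac1K\sum_kP^k$, and $R,G,\gamma$ are public. The heterogeneity is $\max_{k,i}\|P^k(i,\cdot)-\bar P(i,\cdot)\|_1$. In each round the server sends a message to the agents, and each agent replies with at most $bn$ bits. The server outputs the estimate.

**The pooled kernel.** Let $N=\lceil CH^3\epsilon^{-2}\log(2n/\delta)\rceil$. For each state, the server assigns each of $N$ draws to an independent uniformly random agent. Agent $k$ records its transitions in a count matrix $Z^k$. The pooled draws are independent samples from $\bar P$, and their empirical kernel is
$$P=\frac1N\sum_kZ^k .$$
No party knows $P$. Let $V^\circ$ solve (1) with $P$ in place of $\bar P$. By Fact 1, it suffices to compute $V^\circ$.

**Sketches.** Given positive weights $w$, the one-round procedure $\mathrm{Sketch}(w)$ has agent $k$ compress $\mathrm{diag}(w)Z^k/N$ while preserving its row and column sums. The server adds the compressed matrices and divides row $i$ by $w_i$. This gives a stochastic matrix $\hat P$. Appendix A contains the construction.

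**Saturated occupancy.** Good weights are given by the occupancy measure $(I-\gamma P^\top)^{-1}\mathbf 1$, which is itself unknown. We approach it through the solutions $\mu_\lambda(P)$ of
$$\mu+\lambda\mu^2=\mathbf 1+\gamma P^\top\mu,\qquad \mu\ge0.\tag{2}$$
The quadratic term removes mass fastest where mass accumulates. For large $\lambda$ the solution is almost constant, and as $\lambda\to0$ it tends to the occupancy measure. Write $\mu_\lambda=\mu_\lambda(P)$, and let $\psi_\lambda$ be the inverse of $u\mapsto u+\lambda u^2$ on $[0,\infty)$.

**Parameters.** Let $C_1$ be a large numerical constant, and let $C_2$ be large in terms of $C_1$. Set
$$L=\log\frac{100nKH}{\epsilon\delta},\qquad h=\min\{b^{1/C_2},e^L\},\qquad \eta=h^{-C_1},$$
$$\Lambda=(100nH)^2,\qquad T=\lceil\log_h\Lambda\rceil,\qquad \lambda_t=\max\{h^{T-t},h^{-T}\}.$$
We assume $b\ge L^{C_2}$, so that $h\ge L>5$.

> **Algorithm 1.**
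>
> *Phase 1: find the weights.* Each $w_t$ is rounded to a common dyadic grid, with relative error at most $\Lambda^{-2}$.
> 1. Set $w_0=\psi_{\lambda_0}(1)\mathbf 1$.
> 2. For $t=0,\dots,3T-1$: obtain $\hat P=\mathrm{Sketch}(w_t)$ and set $w_{t+1}=\mu_{\lambda_{t+1}}(\hat P)$.
>
> *Phase 2: find the values.* Each $V_t$ is rounded with absolute error at most $\epsilon/\Lambda$.
>
> 3. Obtain $\hat P=\mathrm{Sketch}(w_{3T})$ and set $V_0=0$.
> 4. For $t=0,\dots,\lceil\log_h(\Lambda/\epsilon)\rceil-1$: collect $Z^kV_t$ from each agent, and let $V_{t+1}$ be the solution $V$ of
> $$V=\max\{G,\ R+\gamma\hat PV+\gamma(P-\hat P)V_t\}.\tag{3}$$
> 5. Return the last iterate $\hat V$.

The server solves (2) and (3) locally by fixed-point iteration.

## 5 Main Results

### 5.1 Main Convergence Results

We write $X\preceq Y$ if $X\le h^CY$ for a numerical constant $C$ *that does not depend on $C_1$*. This notation absorbs constants and powers of $L$. Taking $C_1$ large makes $\eta$ small enough to offset any such factor.

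For $\nu\ge0$, define
$$\mathcal E_\nu(g)=\sum_{i,j}\nu_iP_{ij}(g_i-g_j)^2,\qquad \|g\|_\nu=\|g\|_\infty+\sqrt{\mathcal E_\nu(g)} .$$

The first lemma lists the properties of a sketch.

**Lemma 1** (Sketch). *Let $w$ be positive, with entries at most $e^{O(L)}$ on a grid of mesh $e^{-O(L)}$. Fix $a\in\mathbb R^n$, which the agents need not know. With probability at least $1-e^{-3L}$, each agent sends $O(nL^3/\eta^2)$ bits, $\hat P$ is stochastic, and*
$$\Xi:=\mathrm{diag}(w)(\hat P-P)=\sum_p\Xi_p$$
*for matrices $\Xi_p$ with the following properties. There are vectors $d_p\ge0$ such that, with $\mathrm{Var}_p(g)=\min_{c\in\mathbb R}\sum_id_p(i)(g_i-c)^2$, all $f,g\in\mathbb R^n$ satisfy*

- *(a) $\sum_p\mathrm{Var}_p(g)\le CL^2\mathcal E_w(g)$;*
- *(b) $|f^\top\Xi_pg|\le\eta\sqrt{\mathrm{Var}_p(f)\mathrm{Var}_p(g)}$;*
- *(c) $|\Xi_p^\top f|\le2\|f\|_\infty d_p$, and $|\Xi_p^\top a|\le\eta\|a\|_\infty d_p$.*

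In particular, $\Xi\mathbf 1=\Xi^\top\mathbf 1=0$, and
$$|f^\top\Xi g|\le C\eta L^2\sqrt{\mathcal E_w(f)\mathcal E_w(g)} .\tag{4}$$

The next lemma shows that one step along the path changes each coordinate by a factor of at most $h$.

**Lemma 2** (Saturated occupancy). *For every stochastic $P$ and $\lambda>0$, equation (2) has a unique solution, and it is continuous in $P$. It satisfies*
$$\mathbf 1^\top(\mu_\lambda+\lambda\mu_\lambda^2)\le nH,\qquad \lambda\mathbf 1^\top\mu_\lambda^2\le n,\qquad \mu_{h\lambda}\le\mu_\lambda\le h\mu_{h\lambda},$$
$$\frac1{1+\lambda}\le\psi_\lambda(1)\le\mu_\lambda\le\Big(1+\frac n{\sqrt\lambda}\Big)\psi_\lambda(1).$$

Entrywise accuracy of the weights is not enough, because sketching errors can accumulate over $H$ steps. We therefore also measure how much the error fluctuates along trajectories. Call $\nu\ge0$ *$\lambda$-admissible* if
$$|\nu^\top(I-\gamma P)g|\le\|g\|_\nu\ \text{ for all }g,\qquad\text{and}\qquad \lambda\,\nu^\top\mu_\lambda\le1.\tag{5}$$
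The first condition says that $\nu$ is approximately an occupancy measure. The second limits its exposure to saturation. Define
$$\|g\|_{[\lambda]}=\sup\{\|g\|_\nu:\ \nu\text{ is }\lambda\text{-admissible}\}.$$
Both norms are submultiplicative under entrywise products. Taking $g=\mathbf 1$ in (5) gives $\mathbf 1^\top\nu\le H$, and hence
$$\|g\|_\infty\le\|g\|_{[\lambda]}\le3\sqrt H\,\|g\|_\infty.\tag{6}$$

**Lemma 3** (Regularity of the path). *If $\lambda\le\lambda_0$ and $\nu$ is $\lambda$-admissible, then $\mathcal E_{\mu_\lambda}(\sqrt{\nu/\mu_\lambda})\le CL$. If $h\lambda\le\lambda_0$, then*
$$\|g\|_{[\lambda]}\le\sqrt h\,\|g\|_{[h\lambda]}\ \text{ for all }g,\qquad\text{and}\qquad \|\mu_\lambda/\mu_{h\lambda}\|_{[\lambda]}\preceq1 .$$

Bound (4) averages over all states. The following lemma localizes it to the states charged by $\nu$.

**Lemma 4** (Localized sketch error). *Suppose (a)–(c) hold. Let $v,\nu\ge0$ satisfy $wv^2\le2\nu$ and $\mathcal E_w(v)\preceq1$. Then, for all $f,g$,*
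$$|f^\top\Xi(v^2g)|\preceq(\eta\|f\|_\nu+\|f\|_\infty)\|g\|_\nu,\qquad |a^\top\Xi(v^2g)|\preceq\eta\|a\|_\nu\|g\|_\nu .$$

Together these lemmas give the main estimate, in which no power of $H$ or $n$ appears.

**Lemma 5** (One-round contraction). *Let $\lambda\le\lambda_0$, $x=\mu_\lambda/w$ and $\rho=\|x-\mathbf 1\|_{[\lambda]}$. Suppose that $1/2\le x\le2h$, that $\rho\preceq1$, and that the conclusions of Lemma 1 hold with $a=x-\mathbf 1$. If $C_1$ is large enough, then*
$$\big\|\mu_\lambda(\hat P)/\mu_\lambda-\mathbf 1\big\|_{[\lambda]}\preceq\eta\rho .$$

Once the weights are accurate, the values converge geometrically.

**Lemma 6** (Value refinement). *Suppose $\gamma P^\top w\le w$, $w\ge1/2$ and $\mathbf 1^\top w\le2nH$. If $\hat P$ is stochastic and satisfies (4), then Phase 2 returns $\hat V$ with $\|\hat V-V^\circ\|_\infty\le\epsilon/2$.*

**Theorem 1** (Convergence). *Let $\epsilon,\delta\in(0,1)$ and $b\ge L^{C_2}$. For arbitrary kernels $P^1,\dots,P^K$, Algorithm 1 uses*
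$$O\Big(1+\frac{\log(nH/\epsilon)}{\log b}\Big)$$
*rounds. With probability at least $1-\delta$, it returns $\hat V$ with $\|\hat V-V^*\|_\infty\le\epsilon$, every message in either direction has at most $bn$ bits, and each agent draws*
$$O\Big(\frac{nH^3}{K\epsilon^2}\log\frac{2n}\delta+\log\frac{2K}\delta\Big)$$
*samples.*

**Remark 1** (Linear speedup). The speedup in Wang, Yang and Su (2025) requires $K(E-1)$ to stay below a threshold that depends on heterogeneity. Theorem 1 has no such condition.

**Remark 2** (Constant rounds). Suppose $H$, $K$, $1/\epsilon$ and $1/\delta$ are polynomial in $n$. For every fixed $\alpha\in(0,1)$ and large $n$, messages of $n^{1+\alpha}$ bits suffice for $O(1/\alpha)$ rounds. Messages of $\tilde O(n)$ bits suffice for $O(\log n/\log\log n)$ rounds.

For an MDP with general actions, let $n=|\mathcal S||\mathcal A|$. Let $d^\pi=(I-\gamma\bar P_\pi^\top)^{-1}\mathbf 1$ be the state occupancy of a deterministic policy $\pi$ in the global environment. Define the mismatch coefficient $\vartheta=\max_{\pi,\pi',s}d^\pi(s)/d^{\pi'}(s)$.

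**Corollary 1** (Planning). *With messages of $nL^{O(1)}$ bits and polynomially many samples, the optimal Q-function can be learned to accuracy $\epsilon$ with probability $1-\delta$ in $O(\vartheta\log^2(nH/\epsilon))$ rounds.*

### 5.2 On the Necessity of Logarithmically Many Rounds

**Theorem 2.** *Let $K\ge2$, $\kappa\in(0,2]$ and $\epsilon\in(0,1)$. Put $\ell=\log(H/\epsilon)$ and $\omega=1+K/(\kappa H)$. Suppose $b\ge\max\{2,\ell\}$ and $n\ge2000\,b\,\ell^5$. Consider a protocol that attains accuracy $\epsilon$ with probability at least $2/3$ on every evaluation problem with heterogeneity at most $\kappa$. It needs at least*
$$\Big\lfloor\frac{\log(H/(2\epsilon))}{15\log(\omega b)}\Big\rfloor$$
*rounds. This holds even if the agents know their kernels and the server's messages are unrestricted.*

**Proof Sketch.** We arrange the states in layers. The transitions out of layer $t$ encode a random binary matrix $A_t$, known to agent 1 for odd $t$ and to agent 2 for even $t$. The values in layer $p$ determine $A_p\cdots A_1e_1$ modulo 2, and each layer costs only a factor $(\omega b)^{O(1)}$ in precision. A short message reveals little about the product of a matrix with an unknown vector of high entropy. Each round therefore advances the computation by at most one layer. Appendix I gives the full proof.

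Combining Theorems 1 and 2 gives the following.

**Corollary 2** (Optimal round complexity). *Fix $\delta=1/3$ and a constant $c$, and let $H/\epsilon$ be large. Suppose $K\ge2$, $\kappa\ge K/H$, $n\le(H/\epsilon)^c$ and $L^{C_2}\le b\le n/(2000\ell^5)$. Then the optimal number of rounds, for both policy evaluation and optimal stopping, is*
$$\Theta\Big(\frac{\log(H/\epsilon)}{\log b}\Big),$$
*with constants depending only on $c$.*

Here the ratio is at least $1/c$, and one round is always necessary, so the floor in Theorem 2 costs only a constant factor.

### 5.3 Discussion on Scope

The upper bound contains an additive term $\log n/\log b$, which we do not match when $n$ is superpolynomial in $H/\epsilon$. For general planning, $\vartheta$ can be polynomially large, so Corollary 1 is not a horizon-free worst-case bound. The sketches contain sampled transitions and carry no formal privacy guarantee. We have not optimized the exponent $C_2$.

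# Appendices

## A Proof of Lemma 1

**Decomposition.** We use the standard expander decomposition (Spielman and Teng, 2011). For a nonnegative matrix $F_p$, let $r_p$ and $c_p$ be its row and column sums, and put $d_p=r_p+c_p$. Call $F_p$ a *piece* if
$$\frac{\phi^2}2\,\mathrm{Var}_p(g)\le\sum_{i,j}F_p(i,j)(g_i-g_j)^2\quad\text{for all }g,$$
where $\phi=1/(CL)$.

Agent $k$ starts from $\mathrm{diag}(w)Z^k/N$. The ratio of its total weight to its smallest positive entry is $e^{O(L)}$. If the current matrix is not a piece, Cheeger's inequality for $F_p+F_p^\top$ gives a cut of weight at most $\phi$ times the volume of its smaller side. Set the cut entries aside and recurse on the two sides.

Charge each cut to the states on its smaller side, in proportion to their degrees. A state is charged $O(L)$ times, because the volume of its part halves each time. For $C$ large, at most half of the total weight is set aside. Repeat the procedure on the entries set aside. After $O(L)$ repetitions nothing remains.

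Thus each state belongs to $O(L)$ pieces per agent. The pieces of all agents sum to $\mathrm{diag}(w)P$, which proves (a).

**Sampling.** Fix a piece and drop the index $p$. Put $\theta=\eta/4$ and $m=CL/\theta^2$. Keep each positive entry independently with probability
$$q_{ij}=\min\{1,\ mF_{ij}(1/r_i+1/c_j)\}.$$
Let $Y_{ij}=F_{ij}/q_{ij}$ for kept entries, and $Y_{ij}=0$ otherwise.

Ignoring zero rows and columns, $\mathrm{diag}(r)^{-1/2}(Y-F)\mathrm{diag}(c)^{-1/2}$ is a sum of independent centered matrices of norm at most $1/m$. Both of its variance matrices have norm at most $1/m$. By the matrix Bernstein inequality (Tropp, 2012), its norm exceeds $\theta$ with probability at most $2ne^{-m\theta^2/3}$. The scalar Bernstein inequality similarly gives
$$|(Y-F)\mathbf 1|\le\theta r,\qquad |(Y-F)^\top\mathbf 1|\le\theta c,\qquad |(Y-F)^\top a|\le\theta\|a\|_\infty c.$$
By a Chernoff bound, each agent keeps $O(mnL)$ entries over all its pieces. There are $e^{O(L)}$ events in total. For $C$ large, they all hold with probability at least $1-e^{-3L}$.

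**Repair.** The deficits $\alpha=r-(1-\theta)Y\mathbf 1$ and $\beta=c-(1-\theta)Y^\top\mathbf 1$ have the same positive sum. They satisfy $0\le\alpha\le2\theta r$ and $0\le\beta\le2\theta c$. Set
$$\hat F=(1-\theta)Y+\frac{\alpha\beta^\top}{\mathbf 1^\top\alpha},\qquad \Xi_p=\hat F-F=(1-\theta)(Y-F)-\theta F+\frac{\alpha\beta^\top}{\mathbf 1^\top\alpha}.$$
Then $\hat F$ is nonnegative and has the same row and column sums as $F$. Hence $\hat P=\mathrm{diag}(w)^{-1}\sum_p\hat F_p$ is stochastic, and the first part of (c) holds.

A nonnegative matrix with row sums at most $ur$ and column sums at most $uc$ has normalized norm at most $u$, by Cauchy–Schwarz. The three terms of $\Xi_p$ therefore have normalized norms at most $\theta$, $\theta$ and $2\theta$. Since $\Xi_p$ annihilates constants on both sides, (b) follows. The same three terms give $|\Xi_p^\top a|\le4\theta\|a\|_\infty c$, completing (c).

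For each piece, the agent sends $r$ and $c$ on their supports, together with the kept entries of $F$. Each number takes $O(L)$ bits, and the server can reconstruct $\hat F$. The message has $O(mnL^2)=O(nL^3/\eta^2)$ bits. ∎

## B Proof of Lemma 2

The function $\psi_\lambda$ is increasing, concave and 1-Lipschitz, with $\psi_\lambda(0)=0$ and $\psi_\lambda(1)\ge1/(1+\lambda)$. Thus $\Psi(\mu)=\psi_\lambda(\mathbf 1+\gamma P^\top\mu)$ is a monotone $\gamma$-contraction of the nonnegative orthant in $\ell_1$. This gives existence, uniqueness and continuity.

Summing (2) gives $(1-\gamma)\mathbf 1^\top\mu+\lambda\mathbf 1^\top\mu^2=n$, which proves the first two bounds. By Cauchy–Schwarz, $\mathbf 1^\top\mu\le n/\sqrt\lambda$. So the right side of (2) lies in $[1,1+n/\sqrt\lambda]$, and concavity gives the last display of the lemma.

Finally, $\mu'=\mu_{h\lambda}$ satisfies
$$\mu'+\lambda\mu'^2\le\mathbf 1+\gamma P^\top\mu',\qquad h\mu'+\lambda(h\mu')^2=h\mathbf 1+\gamma P^\top(h\mu').$$
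Hence $\mu'\le\Psi(\mu')$ and $\Psi(h\mu')\le h\mu'$. Iterating $\Psi$ gives $\mu'\le\mu_\lambda\le h\mu'$. ∎

## C Proof of Lemma 3

Write $\mu=\mu_\lambda$ and $v=\sqrt{\nu/\mu}$. Put $y=v^2+1/(nH)$, $g=\log y$ and $\tilde\nu=\mu y$. Lemma 2 and $\mathbf 1^\top\nu\le H$ give $\|g\|_\infty\le CL$ and $\mathbf 1^\top(\tilde\nu-\nu)\le1$.

Let $\varphi(u)=e^u-1-u$, and define
$$J=\sum_{i,j}\tilde\nu_iP_{ij}\varphi(g_j-g_i)=\mu^\top Py-\mathbf 1^\top\tilde\nu+\tilde\nu^\top(I-P)g .$$
By (2), (5) and Lemma 2,
$$\gamma\mu^\top Py\le(\mu+\lambda\mu^2)^\top y\le\mathbf 1^\top\nu+2 .$$
By (5), $(1-\gamma)\mathbf 1^\top\nu\le1$ and $\gamma\tilde\nu^\top(I-P)g\le4\|g\|_\infty+\sqrt{\mathcal E_\nu(g)}$. Therefore
$$\gamma J\le CL+\sqrt{\mathcal E_\nu(g)}.$$
Since $\varphi(u)\ge u^2/(2+|u|)$, we also have $\mathcal E_\nu(g)\le CLJ$. It follows that $J\le CL$.

The inequality $(e^{u/2}-1)^2\le\varphi(u)$ gives $\mathcal E_\mu(\sqrt y)\le J$. Moreover $0\le\sqrt y-v\le(nH)^{-1/2}$, so $\mathcal E_\mu(\sqrt y-v)\le1$. This proves $\mathcal E_\mu(v)\le CL$.

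Now let $\mu'=\mu_{h\lambda}$. Since $\mu'\le\mu$, the vector $\nu/h$ is $h\lambda$-admissible. This proves the comparison of norms. Applying the first claim to $\nu/h$ shows that $v'=\sqrt{\nu/\mu'}$ satisfies
$$\mathcal E_\mu(v')\le h\,\mathcal E_{\mu'}(v')\le Ch^2L.$$
Let $f=\sqrt{\mu/\mu'}$, so that $1\le f\le\sqrt h$ and $v'=vf$. The identity
$$v_i(f_j-f_i)=(v'_j-v'_i)-f_j(v_j-v_i)$$
gives $\sqrt{\mathcal E_\nu(f)}\le\sqrt{\mathcal E_\mu(v')}+\sqrt{h\,\mathcal E_\mu(v)}\preceq1$. Hence $\|f^2\|_{[\lambda]}\le\|f\|_{[\lambda]}^2\preceq1$. ∎

## D Proof of Lemma 4

The identity $v_jg_j-v_ig_i=v_i(g_j-g_i)+g_j(v_j-v_i)$ gives
$$\sqrt{\mathcal E_w(vg)}\le\sqrt{2\mathcal E_\nu(g)}+\|g\|_\infty\sqrt{\mathcal E_w(v)}\preceq\|g\|_\nu .$$
Define $S_p(g)=\sqrt{\mathrm{Var}_p(vg)}+\|g\|_\infty\sqrt{\mathrm{Var}_p(v)}$. By (a),
$$\sum_pS_p(g)^2\preceq\|g\|_\nu^2\ \text{ for all }g,\qquad \sum_p\mathrm{Var}_p(v)\preceq1.\tag{7}$$

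Fix $p$. Put $u=vg$, and let $\bar v,\bar u$ be the $d_p$-weighted means of $v,u$. Then
$$v^2g=(v-\bar v)(u-\bar u)+(\bar vu+\bar uv)-\bar u\bar v .$$
The last term is constant, so $\Xi_p$ annihilates it.

By (c) and Cauchy–Schwarz, the first term contributes at most $2\|f\|_\infty\sqrt{\mathrm{Var}_p(v)}\,S_p(g)$ to $|f^\top\Xi_p(v^2g)|$. When $f=a$, the factor $2$ can be replaced by $\eta$.

By (b) and $|\bar u|\le\|g\|_\infty\bar v$, the middle term contributes at most $\eta\,\bar v\sqrt{\mathrm{Var}_p(f)}\,S_p(g)$. Since $\bar vf=vf-(v-\bar v)f$, we have $\bar v\sqrt{\mathrm{Var}_p(f)}\le S_p(f)$.

Summing over $p$ with Cauchy–Schwarz and (7) proves both bounds. ∎

## E Proof of Lemma 5

Write $\mu=\mu_\lambda$, $\hat\mu=\mu_\lambda(\hat P)$, $z=\hat\mu/\mu-\mathbf 1$ and $D=\mathrm{diag}(\mathbf 1+\lambda\mu+\lambda\hat\mu)$. Subtracting the two instances of (2) and using $\Xi^\top\mathbf 1=0$ gives two forms of the error equation:
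$$(D-\gamma\hat P^\top)(\mu z)=\gamma\,\Xi^\top a,\tag{8}$$
$$(D-\gamma P^\top)(\mu z)=\gamma\,\Xi^\top(a+xz).\tag{9}$$

We use the following observation twice. For $v\ge0$ and $\nu=\mu v^2$, put
$$B(g)=\sum_{i,j}\mu_iP_{ij}v_j^2(g_j-g_i).$$
Then
$$\nu^\top(I-\gamma P)g+\gamma B(g)=(1-\gamma)\nu^\top g+\gamma\sum_{i,j}\mu_iP_{ij}(v_j^2-v_i^2)(g_j-g_i).$$
Expand $v_j^2-v_i^2=2v_i(v_j-v_i)+(v_j-v_i)^2$ and apply Cauchy–Schwarz. This shows that
$$\mathcal E_\mu(v)+(1-\gamma)\mathbf 1^\top\nu\preceq1\quad\Longrightarrow\quad|\nu^\top(I-\gamma P)g+\gamma B(g)|\preceq\|g\|_\nu .\tag{10}$$

**Step 1: an entropy bound for the Green function.** Assume for now that $\|z\|_\infty\le1/2$. Fix a state $s$, and define
$$U=(D-\gamma\hat P)^{-1}e_s/\hat\mu_s\ge0,\qquad v=\sqrt U,\qquad \nu=\mu U,\qquad \sigma=(\mathbf 1+\lambda\mu\hat\mu)U .$$
Since $(D-\gamma\hat P^\top)\hat\mu=\mathbf 1+\lambda\mu\hat\mu$, the vector $\sigma$ is a probability vector. In particular, $U\le1$.

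The matrix $\Phi_{ij}=\gamma\hat\mu_i\hat P_{ij}U_j$ has row sums $D\hat\mu U-e_s$ and column sums $D\hat\mu U-\sigma$. If $\Phi_{ij}>0$, then $U_i$ and $U_j$ are both positive. Sum the inequality
$$(v_i-v_j)^2\le U_i-U_j+U_j\log(U_j/U_i)$$
with weights $\gamma\hat\mu_i\hat P_{ij}$, reading the last term as zero when $U_j=0$. Using the row and column sums of $\Phi$, we obtain
$$\gamma\sum_{i,j}\hat\mu_i\hat P_{ij}(v_i-v_j)^2+\sum_i(D_{ii}-\gamma)\hat\mu_iU_i\le1+\log U_s-\sum_j\sigma_j\log U_j\le1+2\log(n+1).\tag{11}$$
The last inequality holds because $\sigma$ has entropy at most $\log n$ and $\lambda\mu\hat\mu\le n$ by Lemma 2.

We have $w\le2\mu\le4\hat\mu$. By (4),
$$\sum_{i,j}w_i\hat P_{ij}(v_i-v_j)^2=\mathcal E_w(v)-2v^\top\Xi v\ge\tfrac12\mathcal E_w(v).$$
Since also $\mu\le2hw$, inequality (11) implies
$$\mathcal E_w(v)+\mathcal E_\mu(v)+(1-\gamma)\mathbf 1^\top\nu+\lambda\nu^\top\mu\preceq1 .\tag{12}$$
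Thus Lemma 4 and (10) apply to this pair $v,\nu$.

**Step 2: a multiple of $\nu$ is admissible.** Substitute $\gamma P^\top\mu=D\mu-(\mathbf 1+\lambda\mu\hat\mu)$ and $\gamma\hat PU=DU-e_s/\hat\mu_s$ into the definition of $B$. This gives
$$\gamma B(g)=\frac{\mu_s}{\hat\mu_s}g_s-\sigma^\top g+\gamma(xg)^\top\Xi U .$$
Let $X=\sqrt{\mathcal E_\nu(x)}=\sqrt{\mathcal E_\nu(a)}$. By Lemma 4,
$$|(xg)^\top\Xi U|\preceq\|xg\|_\nu\preceq\|g\|_\nu+X\|g\|_\infty .$$
Together with (10) and (12), this shows that for some numerical $C$ and all $g$,
$$|\nu^\top(I-\gamma P)g|\le h^C\Big(\sqrt{\mathcal E_\nu(g)}+(1+X)\|g\|_\infty\Big),\qquad\lambda\nu^\top\mu\le h^C .$$
Hence $\nu/M$ is $\lambda$-admissible for $M=h^{2C}(1+X)$.

By the definition of $\rho$, we get $X^2\le M\rho^2\preceq1+X$. Therefore $X\preceq1$ and $M\preceq1$, and so $\|a\|_\nu\le\sqrt M\rho\preceq\rho$.

**Step 3: the entrywise bound.** Take the inner product of (8) with $U$, and use the second bound of Lemma 4:
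$$\frac{\mu_s|z_s|}{\hat\mu_s}=\gamma|a^\top\Xi U|\preceq\eta\|a\|_\nu\preceq\eta\rho .$$
Since $s$ was arbitrary,
$$\|z\|_\infty\preceq\eta\rho .\tag{13}$$
For $C_1$ large, this gives $\|z\|_\infty\le1/4$.

To remove the assumption made in Step 1, replace $\hat P$ by $P+\tau(\hat P-P)$ for $\tau\in[0,1]$. These matrices are stochastic and satisfy (a)–(c). The corresponding $\|z_\tau\|_\infty$ is continuous in $\tau$ and vanishes at $\tau=0$. We have shown that it never lies in $(1/4,1/2]$. So it stays at most $1/4$, and (13) holds unconditionally.

**Step 4: the fluctuation bound.** Now let $\nu$ be any $\lambda$-admissible vector, and let $v=\sqrt{\nu/\mu}$. By Lemma 3, both Lemma 4 and (10) apply. In particular, (5) and (10) give $|B(g)|\preceq\|g\|_\nu$ for all $g$.

Take the inner product of (9) with $2v^2z$. Use $D\mu\ge\gamma P^\top\mu$ and the identity $2z_j(z_j-z_i)=(z_j-z_i)^2+z_j^2-z_i^2$. The result is
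$$\sum_{i,j}\mu_iP_{ij}v_j^2(z_j-z_i)^2\le|B(z^2)|+2\,|(a+xz)^\top\Xi(v^2z)| .$$
The first term on the right is $\preceq\|z^2\|_\nu\le2\|z\|_\infty\|z\|_\nu$. Since $\|x\|_\nu\le1+\rho\preceq1$, Lemma 4 shows that the second is $\preceq(\eta\rho+\eta\|z\|_\nu+\|z\|_\infty)\|z\|_\nu$.

Finally, $v_i^2\le2v_j^2+2(v_i-v_j)^2$. So $\mathcal E_\nu(z)$ is at most twice the left side plus $8\|z\|_\infty^2\mathcal E_\mu(v)$. Altogether,
$$\|z\|_\nu^2\preceq\big(\|z\|_\infty+\eta\rho+\eta\|z\|_\nu\big)\|z\|_\nu .$$
For $C_1$ large, the last term can be absorbed into the left side. Then (13) gives $\|z\|_\nu\preceq\eta\rho$. Taking the supremum over $\nu$ completes the proof. ∎

## F Proof of Lemma 6

Put $|g|^2=g^\top\mathrm{diag}(w)(I-\gamma P)g$. Expanding the square gives
$$|g|^2=\frac\gamma2\mathcal E_w(g)+\sum_i\Big(w_i-\frac\gamma2w_i-\frac\gamma2(P^\top w)_i\Big)g_i^2\ge\frac14\mathcal E_w(g)+\frac1{4H}\|g\|_\infty^2 .$$
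So $|\cdot|$ is a norm, and also $|g|^2\le4nH\|g\|_\infty^2$. By (4), $\gamma f^\top\Xi g\le|f|\,|g|/(2h)$ for all $f,g$.

Let $V$ be the exact solution of (3). Define the slacks
$$s=V-R-\gamma\hat PV-\gamma(P-\hat P)V_t,\qquad s^\circ=V^\circ-R-\gamma PV^\circ .$$
The vectors $s$, $s^\circ$, $V-G$ and $V^\circ-G$ are nonnegative, and $s(V-G)=s^\circ(V^\circ-G)=0$. Hence $(V-V^\circ)(s-s^\circ)\le0$ entrywise.

With $\Delta=V-V^\circ$ and $\Delta_t=V_t-V^\circ$, we have
$$s-s^\circ=(I-\gamma P)\Delta-\gamma(\hat P-P)(\Delta-\Delta_t).$$
Multiplying by $w\Delta$ and summing gives
$$|\Delta|^2\le\gamma\Delta^\top\Xi(\Delta-\Delta_t)\le\frac{|\Delta|(|\Delta|+|\Delta_t|)}{2h}.$$
Thus $|\Delta|\le|\Delta_t|/h$.

Rounding adds at most $2\sqrt{nH}\,\epsilon/\Lambda$ to the norm in each step. Since $\|\Delta_0\|_\infty\le H$,
$$\|\Delta_t\|_\infty\le4\sqrt n\,H^2h^{-t}+8\sqrt n\,H\epsilon/\Lambda .$$
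This is at most $\epsilon/2$ once $h^t\ge\Lambda/\epsilon$. It also shows that every iterate has entries of size $e^{O(L)}$. ∎

## G Proof of Theorem 1

Condition on the samples. In step $t$ of Phase 1, apply Lemma 1 with $a=\mu_{\lambda_{t+1}}/w_t-\mathbf 1$. This vector is determined before the sketch is drawn. All $3T+1$ sketches succeed with probability at least $1-(3T+1)e^{-3L}\ge1-\delta/4$. Assume that they do.

**Tracking the path.** Let $e_t=\|\mu_{\lambda_t}/w_t-\mathbf 1\|_{[\lambda_t]}$. We show by induction that $e_t\le1/2$. Since $n/\sqrt{\lambda_0}\le1/(100H)$, Lemma 2 and (6) give $e_0\le1/2$.

Suppose $e_t\le1/2$, and put $x=\mu_{\lambda_{t+1}}/w_t$ and $\rho_t=\|x-\mathbf 1\|_{[\lambda_{t+1}]}$. Lemma 2 gives $1/2\le x\le2h$. Lemma 3 and submultiplicativity give $\rho_t\le h^{C_0}$, where $C_0$ is numerical and independent of $C_1$.

By Lemma 5 and (6), including the rounding error,
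$$\|w_{t+1}/\mu_{\lambda_{t+1}}-\mathbf 1\|_{[\lambda_{t+1}]}\le h^C\eta\rho_t+6\sqrt H\Lambda^{-2}.$$
In a submultiplicative norm, $\|(\mathbf 1+z)^{-1}-\mathbf 1\|\le2\|z\|$ whenever $\|z\|\le1/2$. For $C_1$ large, it follows that
$$e_{t+1}\le h^{-C_0-1}\rho_t+\frac1{2\Lambda}\le\frac12 .$$

For $t\ge2T$ the parameter $\lambda_t$ is constant. There $\rho_t=e_t$, so $e_{t+1}\le e_t/h+1/(2\Lambda)$. Hence $e:=e_{3T}\le2/\Lambda$.

**The final weights.** Let $\lambda=\lambda_{3T}\le1/\Lambda$, $\mu=\mu_\lambda$ and $w=w_{3T}$. Since $\mu\le nH$, we have $\lambda\mu^2\le1/2$ and $2e\mu\le1/2$. Equation (2) then gives
$$\gamma P^\top w\le\frac{\gamma P^\top\mu}{1-e}\le\frac{\mu-1/2}{1-e}\le\frac\mu{1+e}\le w .$$
Lemma 2 also gives $w\ge1/2$ and $\mathbf 1^\top w\le2nH$. By Lemma 6, $\|\hat V-V^\circ\|_\infty\le\epsilon/2$. By Fact 1, $\|V^\circ-V^*\|_\infty\le\epsilon/2$ with probability at least $1-\delta/2$.

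**Costs.** The number of rounds is $3T+1+\lceil\log_h(\Lambda/\epsilon)\rceil$, which is of the stated order for either value of $h$. A sketch takes $O(nL^3h^{2C_1})\le bn$ bits when $C_2$ is large. Every other message, including the initial sample allocation, takes $O(nL)$ bits.

The number of samples drawn by each agent is $\mathrm{Binomial}(nN,1/K)$. With probability at least $1-\delta/4$, all these numbers are $O(nN/K+\log(2K/\delta))$. ∎

## H Proof of Corollary 1

Run policy iteration, evaluating each $Q^\pi$ by Theorem 1 with fresh samples and accuracy $\epsilon'=\epsilon/(8n^2H^2)$. Let $\pi'$ be greedy for the estimate. Define
$$A(s)=\max_aQ^\pi(s,a)-V^\pi(s)\ge0,\qquad \Gamma(\pi)=\mathbf 1^\top(V^*-V^\pi),$$
where $V^*$ is now the optimal value function of the MDP. The performance difference identity (Kakade and Langford, 2002) gives
$$\Gamma(\pi)\le(d^{\pi^*})^\top A\le\vartheta\,(d^{\pi'})^\top A\le\vartheta\big(\Gamma(\pi)-\Gamma(\pi')+2nH\epsilon'\big).$$
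Thus $\Gamma(\pi')\le(1-1/\vartheta)\Gamma(\pi)+2nH\epsilon'$.

Since $1\le d^\pi\le nH$, we have $\vartheta\le nH$. After $\lceil\vartheta\log(4nH/\epsilon)\rceil$ iterations, $\Gamma\le\epsilon/2$, and one more evaluation returns $Q^*$ to accuracy $\epsilon$. Using accuracy $\epsilon'$ and dividing $\delta$ among the evaluations changes $L$ by only a constant factor. Each evaluation takes $O(\log(nH/\epsilon))$ rounds. ∎

## I Proof of Theorem 2

Let $\mathrm{Ent}$ denote Shannon entropy in bits.

**Lemma 7.** *Let $A\in\mathbb F_2^{q\times q}$ and $v\in\mathbb F_2^q$ be independent, and let $1\le k<q$. Then*
$$q-\mathrm{Ent}(Av\mid v)\le\frac{q^2-\mathrm{Ent}(A)}k+\frac q{q-k}\big(q-\mathrm{Ent}(v)+1\big).$$

*Proof.* If $v$ lies in a fixed subspace of dimension at most $k$ with probability $\pi$, then $\mathrm{Ent}(v)\le1+\pi k+(1-\pi)q$. Hence
$$\pi\le\pi_0:=\frac{q-\mathrm{Ent}(v)+1}{q-k}.$$
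Take $k$ independent copies of $v$. Their span has expected dimension at least $k(1-\pi_0)$. Fixing $A$ on a subspace of dimension $r$ leaves $2^{q(q-r)}$ possible matrices. By subadditivity,
$$k\,\mathrm{Ent}(Av\mid v)\ge\mathrm{Ent}(A)-q^2+qk(1-\pi_0).$$
Rearranging proves the lemma. ∎

**The instance.** Let $p$ be the integer in the theorem. We may assume $p\ge1$, and we have $p\le\ell\le b$. Put $k=\lceil120bp^3\rceil$ and $q=2pk$. Then $240bp^4\le q\le242bp^4$ and $n\ge8pq$.

A *block* has states $(t,i)$ with $0\le t\le p$ and $i\in[q]$. It is specified by independent uniform matrices $A_1,\dots,A_p\in\{0,1\}^{q\times q}$. We use
$$J=\Big\lfloor\frac{n-1}{(p+1)q}\Big\rfloor\ge\frac n{4pq}$$
independent blocks. The remaining states are absorbing sinks.

The states in layer $0$ are absorbing. State $(0,1)$ of each block has reward $1$, and all other rewards are $0$. Agent 1 owns the odd layers, and agent 2 owns the positive even layers.

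At a state $(t,i)$ with $t\ge1$, every agent other than the owner stays put. The owner stays put with probability $1-\kappa/2$. Otherwise it draws $j\in[q]$ uniformly, and moves to $(t-1,j)$ if $A_t(i,j)=1$ and to a sink if not. The heterogeneity is at most $\kappa$.

The Bellman equation gives
$$V^*(t,\cdot)=H\beta^tA_t\cdots A_1e_1,\qquad \beta^{-1}=q\Big(1+\frac{2K}{\gamma\kappa H}\Big)\le4\omega q<(\omega b)^{15}.$$
By the choice of $p$, $H\beta^p>2\epsilon$. An $\epsilon$-accurate estimate therefore determines the integer vector $A_p\cdots A_1e_1$ in every block. In particular, it determines $v_p$, where $v_t=A_t\cdots A_1e_1\bmod2$.

**One layer per round.** Suppose a protocol succeeds in $p-1$ rounds. Fix its randomness so that it succeeds with probability at least $2/3$ over the random instance. Only agents 1 and 2 have private inputs.

Let $\mathcal H_t$ consist of their messages in the first $t$ rounds, together with $v_1,\dots,v_t$ in all blocks. Each item is a function of earlier items and of one agent's input. The two inputs therefore remain independent given $\mathcal H_t$.

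Let $\xi_t$ be the average over blocks of $q-\mathrm{Ent}(v_{t+1}\mid\mathcal H_t)$. Since $v_1$ is uniform, $\xi_0=0$.

For $1\le t\le p-1$, let $\mathcal G$ consist of $\mathcal H_{t-1}$ and the round-$t$ message of the owner of layer $t+1$. Given $\mathcal G$, the inputs are still independent, and $v_t$ has the same law as it has given $\mathcal H_{t-1}$. The rest of $\mathcal H_t$ is determined by $\mathcal G$ and the input of the owner of layer $t$. So in each block,
$$\mathrm{Ent}(v_{t+1}\mid\mathcal H_t)=\mathrm{Ent}(A_{t+1}v_t\mid v_t,\mathcal G).$$

We also have $\mathrm{Ent}(\mathcal G)\le p(2bn+2+qJ)\le10bp^2qJ$. By subadditivity, the average over blocks of $q^2-\mathrm{Ent}(A_{t+1}\mid\mathcal G)$ is at most $10bp^2q$. Applying Lemma 7 conditionally on $\mathcal G$ and averaging gives
$$\xi_t\le20bp^3+(1+1/p)(\xi_{t-1}+1)\le(1+1/p)\xi_{t-1}+22bp^3 .$$
Hence $\xi_{p-1}\le60bp^4\le q/4$.

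On the other hand, $v_p$ can be recovered from $\mathcal H_{p-1}$ with probability at least $2/3$. Fano's inequality gives $\mathrm{Ent}(v_p\mid\mathcal H_{p-1})\le1+q/3$ in every block. Thus $\xi_{p-1}\ge2q/3-1>q/4$, a contradiction. ∎
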